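# The path-norm cost of memorization: thresholds, tightness and consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how much $L^1$ path-norm a ReLU network needs in order to fit arbitrary labels. On $n$ random binary inputs in dimension $d$, with $d\le n\le \exp(d^{o(1)})$, three hidden layers interpolate every labeling with path-norm $(2+o(1))\sqrt{n/(2\log d)}$. This is twice the lower bound implied by the generalization analysis of Gonon et al. (2024). With absolute values in the last hidden layer, the two bounds agree to first order. The construction applies to any inputs in quantitative general position. It also shows that the hardest Boolean functions of $d$ bits have path-norm $\Theta(2^{d/2}/\sqrt{\log d})$ at this depth.

As a consequence, on every task with noisy inputs and at moderate depth, the path-norm generalization bound can be improved by a constant factor at most. For a fixed target loss, path-norm regularization cannot learn from fewer samples than the bound asks for, again up to a constant factor.

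## 1 Introduction

A norm-based generalization bound must stop being informative once the norm is large enough to fit random labels. If it stops much earlier, there is room for a better bound.

Gonon et al. (2024) bound the generalization error of DAG ReLU networks with pooling in terms of their $L^1$ path-norm $r$. At moderate depth, their bound is about $4r\sqrt{\log d/n}$ for $n$ samples in dimension $d$. On a pretrained ResNet18 they find it too large by a factor of about $10^{30}$. They leave two questions open. Can random labels still be fitted under a path-norm constraint (their Appendix L)? Can path-norm regularization deliver both a good network and an informative bound (their Section 4)?

Linear predictors do not settle these questions. They attain the Rademacher complexity behind the bound, but they shatter at most $d+1$ points. For a margin loss their generalization error is $O(\sqrt{d/n})$, however large $r$ is. When $n\gg d$, tightness has to come from the hidden layers.

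First, **this work shows that memorization becomes possible within a constant factor of the point where the bound becomes vacuous**. The factor is explicit, the fit is exact, and $n$ may be exponential in a power of $d$. To our knowledge, earlier constructions lose at least polylogarithmic factors (Table 1). The main idea is that *an expensive subnetwork adds almost nothing to the path-norm when it multiplies a signal of small amplitude*.

**Table 1:** Path-norm needed to fit arbitrary $\pm1$ labels on $n$ inputs in $[-1,1]^d$. The noise level $\sigma$ (Definition 3.2) is $1$ for uniform binary inputs.

| | Inputs | Range of $n$ | Fit | Path-norm |
|---|---|---|---|---|
| Lower bound, from Gonon et al. (2024), moderate depth | any | any | margin 1 | $\ge(1-\varepsilon)\sqrt{n/(2\log d)}$ |
| Neyshabur et al. (2015) | $\{\pm1\}^d$ | $2^d$ | margin 1 | $O(n\log n)$ |
| Bubeck et al. (2020) | nearly orthogonal | $\mathrm{poly}(d)$ | approximate | $\sqrt n\,\mathrm{polylog}(n)$ |
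| Here, Corollary 3.1 | any $\sigma$-noisy law | $d$ to $\exp(d^c)$ | exact | $\frac{2+\varepsilon}{\sigma}\sqrt{n/(2\log d)}$ |
| Here, Theorem 3.2 | separated, or $\{\pm1\}^d$ | any large $n$ | exact | $O(\sqrt{n/\log\log n})$ |

Second, **this work shows that the generalization bound is tight task by task**. For every distribution with $\sigma$-noisy inputs, whatever its labels, the bound is attained up to a factor $6/\sigma$ throughout its non-vacuous range. At any minimizer of the path-norm regularized margin loss, its value is at most $6/\sigma$. Whenever such a minimizer reaches a given test loss, a constant factor more data lets the bound certify nearly the same loss.

**Paper structure.** Section 2 sets the model. Section 3 states the memorization results and outlines the construction. Section 4 draws the consequences for generalization. Appendices A to F contain the proofs, and Appendix G discusses related works.

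## 2 ReLU model and interpolation cost

### 2.1 Networks and the known bound

Let $\mathcal G(D,K)$ be the set of scalar-valued networks of Gonon et al. (2024, Definition 2.2) with depth at most $D$ and pooling kernels of size at most $K$. These are arbitrary DAGs of ReLU, identity and order-statistic neurons, with biases everywhere except on pooling neurons. The number of neurons is unrestricted.

We write $R_\theta$ for the function realized by the parameters $\theta$. The path-norm $\|\Phi(\theta)\|_1$ is the value at the output neuron of the recursion $\pi(v)=|b_v|+\sum_u|\theta^{u\to v}|\pi(u)$, with $\pi=1$ on input neurons.

Set $\Gamma^2:=D\log((3+2K)K)+\log(3d+3)$. For $x_1,\dots,x_n\in[-1,1]^d$ and independent uniform signs $y_i$, Gonon et al. (2024, Appendix F) prove

$$\mathbb E\sup_{\theta\in\mathcal G(D,K),\ \|\Phi(\theta)\|_1\le r}\ \sum_{i=1}^n y_iR_\theta(x_i)\le r\,\Gamma\sqrt{2n}.\tag{1}$$

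They fix one architecture, but this is no restriction: there are finitely many sign vectors, and finitely many architectures can be placed side by side. Their Theorem 3.1 follows from (1). For a $1$-Lipschitz loss and any estimator of path-norm at most $r$, it gives

$$\mathbb E[\text{test loss}-\text{training loss}]\le 4r\Gamma/\sqrt n.\tag{2}$$

### 2.2 Interpolation cost

Fix inputs $X=(x_1,\dots,x_n)$ in $[-1,1]^d$, with $n\ge2$. Functions on $X$ are identified with vectors of $\mathbb R^n$. Products are pointwise, and $\|\cdot\|_2$ is the unnormalized Euclidean norm.

**Definition 2.1.** For $y\in\mathbb R^n$, the cost $N_D(y)$ is the infimum of $\|\Phi(\theta)\|_1$ over layered fully-connected ReLU networks with biases and $D$ affine layers such that $R_\theta(x_i)=y_i$ for all $i$. An *abs-network* is such a network with $D=4$ whose last hidden layer uses $|\cdot|$ in place of ReLU. The corresponding cost is $N_{\rm abs}(y)$.

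Since $|z|=z_++(-z)_+$, we have $N_4\le2N_{\rm abs}$. Abs-networks also satisfy (1), even with $\Gamma^2=3\log2+\log(2d+2)$. Indeed, the layerwise peeling of Golowich et al. (2018) and Barron & Klusowski (2019, Lemma 1 and Corollary 2) only requires each layer's activation to be positively homogeneous and $1$-Lipschitz.

## 3 Memorization bound

### 3.1 Main result

**Definition 3.1.** The inputs are *$(k,\sigma)$-generic* if $n\ge k$ and, among any $k$ of them, each lies at Euclidean distance at least $\sigma\sqrt d$ from the span of the other $k-1$.

**Theorem 3.1.** *For every $\varepsilon>0$ there are $c>0$ and $k_0$ with the following property. Let $X$ be $(k,\sigma)$-generic, with $k\ge k_0$, $\log n\le k^c$ and $\sigma\ge k^{-c}$. Then for every $y\in\mathbb R^n$,*

$$\tfrac12N_4(y)\le N_{\rm abs}(y)\le(1+\varepsilon)\,\frac{\max(\|y\|_2,\sqrt k\,\|y\|_\infty)}{\sigma\sqrt{2\log k}}.$$

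Independent noise makes any data generic.

**Definition 3.2.** A random input in $[-1,1]^d$ is *$\sigma$-noisy* if, conditionally on some latent variable, its coordinates are independent with variances at least $\sigma^2$.

An example is an arbitrary random image plus bounded independent pixel noise. We write

$$r_n:=\frac1\sigma\sqrt{\frac n{2\log d}}.$$

Statements made *in regime* (R) mean the following. For all $\varepsilon\in(0,1/20]$ and $\sigma\in(0,1]$, there are $c>0$ and $d_0$ such that the statement holds whenever

$$d\ge d_0,\qquad d\le n\le\exp(d^c),\qquad D\ge4,\qquad D\log(2K)\le c\log d.\tag{R}$$

We always choose $c$ and $d_0$ so that $\Gamma\le(1+\varepsilon/2)\sqrt{\log d}$.

**Corollary 3.1 (Memorization threshold).** *In regime* (R), *draw $n$ iid $\sigma$-noisy inputs.*

*(a) With probability at least $1-e^{-\sqrt d}$, every $y\in[-1,1]^n$ is interpolated by a depth-4 ReLU network of path-norm at most $(2+\varepsilon)r_n$, and by an abs-network of path-norm at most $(1+\varepsilon)r_n$.*

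*(b) Let $y$ be uniform random signs. With probability at least $1-d^{-c}$, every abs-network or network of $\mathcal G(D,K)$ with $\min_iy_iR_\theta(x_i)\ge1$ has path-norm at least $(1-\varepsilon)\sigma r_n$.*

For uniform binary inputs, the threshold of abs-networks is thus asymptotic to $\sqrt{n/(2\log d)}$. The ReLU threshold lies between one and two times this value.

*Sketch of proof for Theorem 3.1.* The full proof is in Appendices A to D.

**Borrowed ingredients.** By duality, it suffices to find, for each $\lambda\in\mathbb R^n$, a network of unit path-norm that correlates well with $\lambda$. Bubeck et al. (2020) use a boosting form of this reduction, and also use linear forms multiplied by a gate. If the signs of $\lambda$ were random, the best input coordinate would have correlation at least about $\sigma\sqrt{2\log k}\,\|\lambda\|_2$. We randomize the signs by multiplying by a *mask* with limited independence, built with standard hashing tools. Done naively, this multiplies the path-norm by the cost of the mask, a power of $\log n$.

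**New ingredients.** The cost of the mask is charged only in proportion to the *amplitude* of the signal it multiplies (Lemma A.1). We therefore replace the best coordinate by the signed average of polynomially many nearly best ones. The correlation and the path-norm barely change. Cancellations make the amplitude polynomially small at every input, so the mask becomes negligible. The selection of coordinates is made by a trigonometric polynomial, so that its analysis survives limited independence. Sharing one expensive function among many cheap inputs is in the spirit of Lupanov's (1960) optimal Boolean formulas. ∎

### 3.2 What if the inputs are only separated?

Without general position, monomials can take over the role of the coordinates.

**Theorem 3.2.** *(a) Let $\delta\in(0,1]$ and $n\ge n_0(\delta)$. If $\|x_i-x_j\|_2\ge\delta\sqrt d$ for all $i\ne j$, then every $y\in[-1,1]^n$ satisfies $N_4(y)\le C_\delta\sqrt{n/\log\log n}$, whatever $d$ is.*

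*(b) For $X=\{\pm1\}^d$, with maxima taken over all $y:X\to\{\pm1\}$,*

$$\max_yN_4(y)=\Theta\Big(\frac{2^{d/2}}{\sqrt{\log d}}\Big),\qquad \max_yN_2(y)=\Omega\Big(\sqrt d\cdot\frac{2^{d/2}}{\sqrt{\log d}}\Big).$$

The rate in (a) is optimal: apply (1) to a binary code with $2^{d/2}$ words and $\delta=1/2$. Part (b) shows that one hidden layer cannot reach the threshold in general.

## 4 Consequences for generalization

A *task* is any distribution of pairs (input, label) with a $\sigma$-noisy input and a label in $\{\pm1\}$. We use the margin loss $\min(1,(1-yR_\theta(x))_+)$, through which Gonon et al. control classification error. Its test and training averages are denoted $\mathcal L$ and $\widehat{\mathcal L}$.

**Could the bound be much better on a favorable task?** It cannot, even if it may depend on the law of the labels.

**Theorem 4.1.** *In regime* (R), *for every task and every $r>0$, some estimator $\hat\theta$ with values in depth-4 ReLU networks of path-norm at most $r$ satisfies*

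$$\mathbb E\big[\mathcal L(\hat\theta)-\widehat{\mathcal L}(\hat\theta)\big]\ge(1-\varepsilon)\min\Big(1,\ \sigma r\sqrt{\frac{\log d}{2n}}\Big).$$

Wherever (2) is below $1$, it is therefore tight up to a factor that tends to $4\sqrt2/\sigma$ as $\varepsilon\to0$.

**Could regularized networks do much better than the bound predicts?** Let $r(\eta)$ be the infimum of the path-norms of networks in $\mathcal G(D,K)$ with $\mathcal L\le\eta$.

**Theorem 4.2.** *In regime* (R), *for every task, the following holds with probability at least $1-e^{-\sqrt d}$. For every $\alpha>0$ and every minimizer $\hat\theta$ of $\widehat{\mathcal L}(\theta)+\alpha\|\Phi(\theta)\|_1$ over $\mathcal G(D,K)$:*

*(a) $\|\Phi(\hat\theta)\|_1\le(2+\varepsilon)r_n$, and hence $4\|\Phi(\hat\theta)\|_1\Gamma/\sqrt n\le6/\sigma$;*

*(b) $\mathcal L(\hat\theta)>\eta$ for every $\eta$ such that $n\le(\frac12-\varepsilon)\,\sigma^2\,r(\eta)^2\log d$.*

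In the other direction, let $r>r(\eta)$ and $n\ge17r^2\log d/\zeta^2$. Then (2) certifies an expected test loss of at most $\eta+\zeta$ for empirical risk minimization at radius $r$. The same quantity $r(\eta)^2\log d$ thus governs both the samples that regularization needs and the samples that the bound needs.

## 5 Conclusion

**Contribution.** On noisy inputs, arbitrary labels can be fitted with path-norm of order $\sqrt{n/\log d}$, and no smaller order suffices at moderate depth. In this regime, at most a constant factor is left to gain in the bound of Gonon et al. (2024). A larger gain must come from networks of smaller path-norm, or from information that the path-norm does not contain.

**Limitations and open questions.** 1) We do not know whether the factor $2$ for ReLU networks is necessary. 2) Our upper and lower bounds match only when $D\log(2K)=O(\log d)$, so they do not decide whether the depth term in (2) is needed. 3) The results are asymptotic and allow unrestricted width. They give no numerical guarantee for a ResNet on ImageNet. 4) Theorem 4.2 concerns the margin loss. It does not exclude accurate classification with small test margins.

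# Supplementary material

Throughout, $C$ denotes an absolute constant and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change from line to line.

## A Basic rules for the cost

Placing networks side by side shows that $N_D$ and $N_{\rm abs}$ are subadditive. They are also absolutely homogeneous and dominate $\|\cdot\|_\infty$. Each is therefore a norm on the subspace of $\mathbb R^n$ where it is finite, so the triangle inequality applies to integrals. Moreover, $N_D(\mathbf 1)\le1$, $N_{D+1}(f_+)\le N_D(f)$ and $N_{\rm abs}(|f|)\le N_3(f)$.

**Lemma A.1.** *Let $f,u,m\in\mathbb R^n$ with $\|m\|_\infty\le1$. Let $R=\|f\|_\infty$, $\varphi\in C^2(\mathbb R)$ and $0<\varepsilon\le1$. Then:*

1. $N_{D+1}(f)\le N_D(f)+2R$ and $N_{\rm abs}(f)\le N_3(f)+2R$.
2. $N_{D+1}(\varphi\circ f)\le|\varphi(0)|+4\big(|\varphi'(0)|+R\max_{[-R,R]}|\varphi''|\big)N_D(f)$.
3. $N_{\rm abs}(um)\le(1+\varepsilon)\big(N_3(u)+\varepsilon^{-1}\|u\|_\infty(N_3(m)+2)\big)$.

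*Proof.* For 1, write $f=(f+R)_+-R=|f+R|-R$.

For 2, use $R\le N_D(f)$ and Taylor's formula

$$\varphi(f)=\varphi(0)+\varphi'(0)\big(f_+-(-f)_+\big)+\int_0^R\big[\varphi''(v)(f-v)_++\varphi''(-v)(-f-v)_+\big]dv.$$

For 3, we multiply through squares, as in Yarotsky (2017). Assume $u\ne0$, and set $A=\|u\|_\infty/\varepsilon$ and $B=(1+\varepsilon)A$. For $|z|\le B$ we have $\int_{-B}^B|z-v|\,dv=z^2+B^2$. Hence

$$um=\frac1{4A}\int_{-B}^B\big(|u+Am-v|-|u-Am-v|\big)\,dv.$$

Each absolute value costs at most $N_3(u)+AN_3(m)+2A$. Their total weight is $4B/(4A)=1+\varepsilon$. ∎

## B Cheap masks

We say that $X$ is *$(b,\delta)$-readable* if there is a set of at most $b$ coordinates such that any two inputs differ by at least $\delta$ on one of them.

**Lemma B.1.** *If $\|x_i-x_j\|_2\ge\delta\sqrt d$ for all $i\neq j$, then $X$ is $(\lceil12\delta^{-2}\log n\rceil,\delta/2)$-readable.*

*Proof.* Suppose a pair differs by at least $\delta/2$ on a fraction $a$ of the coordinates. Then $4a+\delta^2/4\ge\delta^2$, so $a\ge\delta^2/6$. The stated number of independent uniform coordinates misses all of these with probability at most $n^{-2}$. A union bound over pairs concludes. ∎

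Given $\varepsilon\in(0,1)$, fix a smooth $1$-periodic $\chi:\mathbb R\to[-1,1]$ with $\chi(\cdot+\frac12)=-\chi$ and $s:=(\int_0^1\chi^2)^{1/2}\ge1-\varepsilon$. A *mask* is a random vector of $\mathbb R^n$ whose coordinates each have the law of $\chi(\vartheta)$, with $\vartheta$ uniform on $[0,1]$. This law is symmetric and has variance $s^2$.

The next construction uses a cover-free family (Kautz & Singleton, 1964), much as in table-based hashing (Siegel, 2004).

**Lemma B.2.** *Let $X$ be $(b,\delta)$-readable with $\delta\le1$, and let $q\ge2$. There is a $q$-wise independent mask $m$ such that every realization satisfies $N_3(m)\le C_\varepsilon q^6(b\log n/\delta)^2$.*

*Proof.* Take a smooth $1$-periodic $\varphi:\mathbb R\to[0,1]$ with $|\varphi''|\le Cq^2$, equal to $1$ within distance $1/(16q)$ of $\mathbb Z$ and to $0$ at distance at least $1/(8q)$. Let $h(x)=\varphi(\langle\omega,x\rangle+\beta)$. Here $\beta$ is uniform on $[0,1]$, and $\omega$ is supported on the reading coordinates, with entries uniform on $[0,1/\delta]$. All these variables are independent.

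Say that $h$ *isolates* $i$ from a set $I\not\ni i$ if $h(x_i)=1$ and $h(x_j)=0$ for all $j\in I$. Let $|I|<q$. The phase at $x_i$ is uniform modulo $1$ and independent of $\omega$. It is within $1/(16q)$ of $\mathbb Z$ with probability $1/(8q)$.

For $j\in I$, condition on all entries of $\omega$ except one on which $x_i$ and $x_j$ differ by at least $\delta$. Then $\langle\omega,x_j-x_i\rangle$ is uniform on an interval of length at least $1$. It is therefore within $3/(16q)$ of $\mathbb Z$ with probability at most $3/(4q)$. So $h$ isolates $i$ from $I$ with probability at least $1/(32q)$.

There are at most $n^q$ pairs $(i,I)$. By a union bound, we can fix $Q=\lceil64q^2\log n\rceil$ functions $h_1,\dots,h_Q$ such that each pair is isolated by one of them. Define

$$m=\chi\Big(\sum_{l\le Q}\vartheta_lh_l\Big),\qquad\vartheta_l\ \text{iid uniform on }[0,1].$$

Given at most $q$ inputs, choose for each an index $l(i)$ that isolates it from the others. Conditionally on the remaining $\vartheta_l$, the argument of $\chi$ at $x_i$ is $\vartheta_{l(i)}$ plus a constant. So $m$ is a $q$-wise independent mask.

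Finally, Lemma A.1(2) gives $N_2(h_l)\le C(qb/\delta)^2$, and then $N_3(m)\le C_\varepsilon Q^2(qb/\delta)^2$. ∎

We compare such masks with fully independent ones by the Taylor argument of Kane et al. (2010).

**Lemma B.3.** *Let $m$ be a $2q$-wise independent mask and $\tilde m$ a fully independent one. Let $F$ be an affine function, and let $\xi\in\mathbb R^n$ satisfy $e^4\|\xi\|_2^2\le q$. Then*

$$\big|\mathbb EF(m)e^{\mathrm i\langle\xi,m\rangle}-\mathbb EF(\tilde m)e^{\mathrm i\langle\xi,\tilde m\rangle}\big|\le2e^{-q}\big(\mathbb EF(\tilde m)^2\big)^{1/2}.$$

*Proof.* Expand the exponential to degree $q-1$. The polynomial parts have equal expectations, and the remainder is at most $|\langle\xi,\cdot\rangle|^q/q!$. Under either law, Khintchine's inequality gives

$$\mathbb E\langle\xi,\cdot\rangle^{2q}\le(2q-1)!!\,\|\xi\|_2^{2q}\le q^q\|\xi\|_2^{2q}.$$

Since $q!\ge(q/e)^q$, the remainder has $L^2$ norm at most $(e\|\xi\|_2/\sqrt q)^q\le e^{-q}$. Cauchy–Schwarz concludes. ∎

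## C Main interpolation argument

Theorems 3.1 and 3.2 both rest on the next statement.

**Proposition C.1.** *Let $0<\varepsilon\le1/100$ and $c=\varepsilon/100$. Let $k\ge k_0(\varepsilon)$ be an integer, and let $M\ge k$, $\Lambda\ge1$ and $k^{-c}\le\sigma\le1$. Consider features $\psi_1,\dots,\psi_J\in[-1,1]^n$, and write $\psi(x_i)=(\psi_j(x_i))_{j\le J}$. Assume:*

- **(H1)** *$\log n\le k^c$, and $X$ is $(k^c,k^{-c})$-readable.*
- **(H2)** *For some $D_0\in\{1,2\}$, $N_{D_0}(\psi_j)\le\Lambda$ for all $j$.*
- **(H3)** *For every probability vector $\nu$ with $\|\nu\|_\infty\le1/M$ and every subspace $V\subset\mathbb R^J$ of dimension at most $k$, $\sum_i\nu_i\operatorname{dist}(\psi(x_i),V)^2\ge\sigma^2J$.*

*Then every $y\in\mathbb R^n$ satisfies*

$$N_{\rm abs}(y)\le\frac{\Lambda\|y\|_2}{(1-5\varepsilon)\sigma\sqrt{2\log k}}+k^{3\varepsilon}\sqrt M\,\|y\|_\infty.$$

Besides standard concentration inequalities, the proof uses two published results.

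**Restricted invertibility** (Spielman & Srivastava, 2012). A nonzero positive semidefinite $J\times J$ matrix $A$ has a principal submatrix of size $\lfloor\varepsilon^2\operatorname{tr}A/\|A\|_{\rm op}\rfloor$ whose eigenvalues are all at least $(1-\varepsilon)^2\operatorname{tr}A/J$.

**Kolmogorov's lower bound** (Ledoux & Talagrand, 1991, Lemma 8.1). Let $g$ have variance $s^2$ and be a sum of independent centered variables bounded by $a$. If $\tau/s\ge C_\varepsilon$ and $\tau a/s^2\le1/C_\varepsilon$, then $\mathbb P(g>\tau)\ge\exp(-(1+\varepsilon)\tau^2/(2s^2))$.

*Proof of Proposition C.1.* All estimates hold for $k$ large in terms of $\varepsilon$, and $o(1)$ refers to $k\to\infty$. Set

$$T=\lceil\log k\rceil,\qquad p=3T^3,\qquad\ell=2\lceil\log n\rceil,\qquad q=\lceil e^4(2p\ell)^2\rceil.$$

By (H1) and Lemma B.2, there is a $2q$-wise independent mask whose realizations satisfy $N_3(m)\le H$, with $H\le k^{18c+o(1)}$. We call it the *cheap mask*.

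**Step 1: duality.** Define $\|\lambda\|_*=\sup\{\langle\lambda,f\rangle:N_{\rm abs}(f)\le1\}$. The cheap mask satisfies $\mathbb E\langle\lambda,m\rangle^2=s^2\|\lambda\|_2^2$ and $N_{\rm abs}(m)\le H+2$. Hence

$$\|\lambda\|_*\ge k^{-\varepsilon/2}\|\lambda\|_2.\tag{3}$$

In particular, $N_{\rm abs}$ is finite on $\mathbb R^n$, and $N_{\rm abs}(y)=\max_{\|\lambda\|_*\le1}\langle\lambda,y\rangle$.

Split $\lambda=\lambda^{\rm h}+\lambda^{\rm t}$, where $\lambda^{\rm h}$ keeps the $\lceil Mk^{4\varepsilon}\rceil$ entries of largest modulus, or all entries if there are fewer. By (3),

$$\langle\lambda^{\rm h},y\rangle\le k^{3\varepsilon}\sqrt M\,\|y\|_\infty\|\lambda\|_*.$$

It remains to prove

$$\Lambda\|\lambda\|_*\ge(1-5\varepsilon)\sigma\sqrt{2\log k}\,\|\lambda^{\rm t}\|_2.\tag{4}$$

If $\|\lambda^{\rm t}\|_2\le k^{-\varepsilon}\|\lambda\|_2$, this follows from (3). Otherwise, after rescaling,

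$$\|\lambda^{\rm t}\|_2=1,\qquad\|\lambda\|_2\le k^\varepsilon,\qquad\|\lambda^{\rm t}\|_\infty\le k^{-\varepsilon}/\sqrt M.$$

**Step 2: extract well-conditioned features.** Let $\nu_i=(\lambda_i^{\rm t})^2$ and $\Sigma=\sum_i\nu_i\psi(x_i)\psi(x_i)^\top$. Obtain $\Sigma'\preceq\Sigma$ by setting the $k$ largest eigenvalues to zero. Then $\operatorname{tr}\Sigma'\ge\sigma^2J$ by (H3), and $\|\Sigma'\|_{\rm op}\le\operatorname{tr}\Sigma/k\le J/k$.

Restricted invertibility gives $t=\lfloor\varepsilon^2\sigma^2k\rfloor$ features, relabeled $1,\dots,t$, such that the matrix $W$ with columns $w_j=\lambda^{\rm t}\psi_j$ satisfies

$$W^\top W\succeq\sigma_1^2I,\qquad\sigma_1:=(1-\varepsilon)\sigma.$$

Let $e_1,\dots,e_t$ be the columns of $W(W^\top W)^{-1/2}$. They are orthonormal and vanish wherever $\lambda^{\rm t}$ does. They also satisfy

$$\langle w_j,e_j\rangle=\big((W^\top W)^{1/2}\big)_{jj}\ge\sigma_1,\qquad\|e_j\|_\infty\le\|\lambda^{\rm t}\|_\infty\sqrt t/\sigma_1\le k^{-\varepsilon}.\tag{5}$$

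**Step 3: select the features with a large score.** In Steps 3 to 5, $m$ is a *fully independent* mask. Put $g_j=\langle e_j,m\rangle$ and $\tau=(1-\varepsilon)s\sqrt{2\log k}$.

Kolmogorov's bound and (5) give $\mathbb P(g_j>\tau)\ge k^{-1+\varepsilon}$. Hoeffding's inequality gives $\mathbb P(|g_j|>T/2)\le2e^{-T^2/8}$. By pigeonhole, some $\tau_j\in[\tau,T/2]$ satisfies

$$\mathbb P(|g_j-\tau_j|\le1/T)\ge k^{-1+\varepsilon}/T^2.$$

The selector is $\kappa(z)=\cos^{2p}(z/T)$. It has three properties:

- (i) $\kappa(z)\ge1-p/T^4\ge1/2$ for $|z|\le1/T$.
- (ii) $\kappa(z)\le e^{-p/T^2}\le k^{-3}$ for $1\le|z|\le T$.
- (iii) $|\kappa''(z+h)|\le Cp^2(\kappa(z)+4^{-p})$ for all $z$ and $|h|\le1/p$.

For (iii), combine $|\kappa''(z)|\le4p^2\cos^{2p-2}(z/T)$ with $|\cos((z+h)/T)|\le(1+2/p)\max(|\cos(z/T)|,\frac12)$.

Define the following functions of $m$:

$$a_j=\kappa(g_j-\tau_j)-\kappa(g_j+\tau_j),\qquad u=\sum_{j\le t}a_j\psi_j,\qquad S=\sum_{j\le t}\big[\kappa(g_j-\tau_j)+\kappa(g_j+\tau_j)\big].$$

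Note that $\|a\|_1\le S$. By (i),

$$\pi_j:=\mathbb E\kappa(g_j-\tau_j)\ge k^{-1+\varepsilon}/(2T^2)\ge1/k.$$

By symmetry of $m$, and since $t\ge k^{1-3c}$,

$$\Pi:=\mathbb ES=2\sum_j\pi_j\ge k^{\varepsilon/2}.\tag{6}$$

**Step 4: the correlation is large.** Each $a_j$ is independent of the entries of $m$ on the support of $\lambda^{\rm h}$. Together with the symmetry $m\mapsto-m$, this gives

$$\mathbb E\langle\lambda,um\rangle=2\sum_j\mathbb E\big[\kappa(g_j-\tau_j)\langle w_j,m\rangle\big].$$

Fix $j$, and write $g=g_j$, $e=e_j$ and $F=\kappa(\cdot-\tau_j)$. In this step, $e_i$ denotes the $i$-th entry of $e$. Decompose $w_j=\langle w_j,e\rangle e+w'$, with $w'\perp e$ and $\|w'\|_2\le1$.

Consider first the component along $e$. We have

$$\mathbb E[gF(g)]\ge(\tau_j-1)\pi_j-\mathbb E\big[|g-\tau_j|F(g)\mathbf 1_{|g-\tau_j|\ge1}\big].$$

Use (ii) on $\{|g-\tau_j|\le T\}$, and Cauchy–Schwarz on its complement, where $|g|>T/2$. The last expectation is then at most $Tk^{-3}+T(2e^{-T^2/8})^{1/2}\le\pi_j$. So $\mathbb E[gF(g)]\ge(\tau-2)\pi_j$.

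Consider next the component $w'$. Let $\bar F=\sup_{|h|\le1/p}|F''(g+h)|$, so that $\mathbb E\bar F\le Cp^2\pi_j$ by (iii). The variable $g-e_im_i$ is independent of $m_i$, and $|e_i|\le1/p$. Expanding $F$ around this variable, and then replacing $F'(g-e_im_i)$ by $F'(g)$, yields

$$\big|\mathbb E[m_iF(g)]-s^2e_i\,\mathbb EF'(g)\big|\le\tfrac32e_i^2\,\mathbb E\bar F.$$

Multiply by $w'_i$ and sum over $i$. The main terms cancel because $w'\perp e$, and $\sum_i|w_i'|e_i^2\le k^{-\varepsilon}$ by (5). Thus

$$|\mathbb E[\langle w',m\rangle F(g)]|\le Cp^2k^{-\varepsilon}\pi_j\le\sigma_1\pi_j.$$

Combining the two components and summing over $j$,

$$\mathbb E\langle\lambda,um\rangle\ge\sigma_1(\tau-3)\Pi.\tag{7}$$

**Step 5: the amplitude is small.** Fix an input $x_i$ and set

$$U(m)=\Big(\sum_{j\le t}|\psi_j(x_i)|\,\kappa\big(g_j-\operatorname{sgn}(\psi_j(x_i))\tau_j\big)\Big)^{1/2}.$$

Then $u(x_i)=U(m)^2-U(-m)^2$ and $\mathbb EU^2\le\Pi$.

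The map $U$ is $p$-Lipschitz for the Euclidean norm, because $\sqrt\kappa$ is $p$-Lipschitz and the $e_j$ are orthonormal. Each $m_i$ can be written as a $C_\varepsilon$-Lipschitz function of a standard Gaussian, by composing $\chi$ with the Gaussian distribution function. Gaussian concentration therefore gives $\|U-\mathbb EU\|_{L^{2\ell}}\le C_\varepsilon p\sqrt\ell$. Since $U(m)$ and $U(-m)$ have the same law,

$$\|u(x_i)\|_{L^\ell}\le\|U(m)-U(-m)\|_{L^{2\ell}}\,\|U(m)+U(-m)\|_{L^{2\ell}}\le C_\varepsilon p^2\ell\sqrt\Pi.\tag{8}$$

**Step 6: switch to the cheap mask.** The function $\kappa$ is a convex combination of exponentials $e^{\mathrm i\omega z}$ with $|\omega|\le2p$. Also $2t\le k$. Hence $S$ and $u(x_i)^\ell$ are combinations of characters $e^{\mathrm i\langle\xi,m\rangle}$ with $\|\xi\|_2\le2p\ell$, whose coefficients have total modulus at most $k^\ell$.

Similarly, $\langle\lambda,um\rangle=\sum_ja_j\langle\lambda\psi_j,m\rangle$ is a combination, of total modulus at most $k$, of such characters times linear forms of $L^2$ norm at most $k$.

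By Lemma B.3, switching to the cheap mask changes each of these expectations by at most $2k^\ell e^{-q}\le1$. Recall that $\ell$ is even and $n^{1/\ell}\le2$. Under the cheap mask, (6), (7) and (8) therefore give

$$\mathbb ES\le\Pi+1,\qquad\mathbb E\langle\lambda,um\rangle\ge\sigma_1(\tau-3)\Pi-1,\qquad\mathbb E\|u\|_\infty\le k^{c+o(1)}\sqrt\Pi.$$

**Step 7: conclusion.** By (H2) and Lemma A.1(1), $N_3(u)\le\Lambda S+4\|u\|_\infty$. Lemma A.1(3) then gives

$$\mathbb EN_{\rm abs}(um)\le(1+\varepsilon)\Lambda(\Pi+1)+k^{19c+o(1)}\sqrt\Pi\le(1+\varepsilon+o(1))\Lambda\Pi,$$

because $\sqrt\Pi\ge k^{25c}$ by (6). Now take expectations in $\langle\lambda,um\rangle\le\|\lambda\|_*N_{\rm abs}(um)$. This yields

$$\Lambda\|\lambda\|_*\ge(1-o(1))\frac{(1-\varepsilon)^3}{1+\varepsilon}\,\sigma\sqrt{2\log k},$$

which implies (4). ∎

## D Details to derive Theorem 3.1 and Corollary 3.1

The two facts about distances to subspaces used below are standard in random matrix theory; see Tao & Vu (2010).

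*Proof of Theorem 3.1.* It suffices to obtain the factor $1+O(\varepsilon)$ for $\varepsilon\le1/100$. Put $M=\lceil k^{1-10\varepsilon}\rceil$ and $k'=\lfloor\varepsilon M\rfloor$. We apply Proposition C.1 with parameters $k'$, $M$ and $(1-\varepsilon)\sigma$. The features are the input coordinates, so $J=d$ and $\Lambda=1$. Lemma B.1 gives (H1) if the theorem's constant $c$ is $\varepsilon/400$.

For (H3), it suffices to treat $\nu$ uniform on a set $I$ of $M$ inputs, since these are the extreme admissible vectors. Let $s_1\ge\dots\ge s_M$ be the singular values of the matrix with rows $(x_i)_{i\in I}$. Each diagonal entry of the inverse Gram matrix is the inverse squared distance from one row to the span of the others. Hence $\sum_js_j^{-2}\le M/(\sigma^2d)$. If $\dim V\le k'$, the Eckart–Young theorem and Cauchy–Schwarz give

$$\sum_{i\in I}\operatorname{dist}(x_i,V)^2\ge\sum_{j>k'}s_j^2\ge\frac{(M-k')^2}{\sum_js_j^{-2}}\ge(1-\varepsilon)^2\sigma^2dM.$$

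This is (H3). To conclude, note that for large $k$ we have $\log k'\ge(1-11\varepsilon)\log k$ and

$$k'^{\,3\varepsilon}\sqrt M\le2k^{1/2-2\varepsilon}\le\varepsilon\sqrt{k/(2\log k)}.\qquad∎$$

*Proof of Corollary 3.1.* (a) Fix a small $\varepsilon'>0$, let $k=\lfloor d^{1-\varepsilon'}\rfloor$, and let $V$ be a subspace of dimension less than $k$. Take a $\sigma$-noisy input $x$ and condition on its latent variable. Then $F=\operatorname{dist}(x,V)$ satisfies $\mathbb EF^2\ge\sigma^2(d-k)$.

The function $F$ is convex and $1$-Lipschitz in independent variables with values in $[-1,1]$. Talagrand's (1996) inequality therefore gives $\mathbb P(|F-\operatorname{med}F|\ge v)\le4e^{-v^2/16}$. It follows that $\operatorname{med}F\ge\sigma\sqrt{d-k}-8$. For large $d$,

$$\mathbb P\big(F<(1-\varepsilon')\sigma\sqrt d\big)\le4e^{-\varepsilon'^2\sigma^2d/64}.$$

There are at most $n^k$ ways to choose one input and $k-1$ others, and $k\log n=o(d)$ when $c<\varepsilon'$. So the sample is $(k,(1-\varepsilon')\sigma)$-generic with probability at least $1-e^{-\sqrt d}$. On this event, for $\varepsilon'$ and $c$ small enough, Theorem 3.1 gives for all $y$

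$$\tfrac12N_4(y)\le N_{\rm abs}(y)\le\Big(1+\frac\varepsilon8\Big)\frac{\max(\|y\|_2,\sqrt d\,\|y\|_\infty)}{\sigma\sqrt{2\log d}}.\tag{9}$$

Since $n\ge d$, part (a) follows.

(b) Let $Z$ be the supremum in (1) for $r=1$, over either class of networks. Changing one sign changes $Z$ by at most $2$. By McDiarmid's inequality, $Z\le(\Gamma+v)\sqrt{2n}$ with probability at least $1-e^{-v^2}$. A network with all margins at least $1$ satisfies $n\le\|\Phi(\theta)\|_1Z$. Take $v=\frac\varepsilon2\sqrt{\log d}$. ∎

## E Details to derive Theorem 3.2

A large separated set contains points that are nearly orthogonal when viewed from a suitable center.

**Lemma E.1.** *Consider $N$ points in the Euclidean unit ball at pairwise distances at least $\delta$. Let $k\ge1$ be an integer with $I:=\lfloor\log N/\log(8k)\rfloor-1\ge1$. Then there are a center $o$ with $\|o\|_2\le2$ and $2k$ of the points such that, for any two distinct ones $z,z'$,*

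$$\|z-o\|_2\ge\delta/2,\qquad|\langle z-o,z'-o\rangle|\le I^{-1/2}.$$

*Proof.* For $0\le j\le I$, let $\rho_j\le1$ be the least radius of a closed ball containing at least $N/(8k)^j$ of the points. Some $j<I$ satisfies $\rho_j^2-\rho_{j+1}^2\le1/I$. Let $o$ be the center of a ball attaining $\rho_j$, and let $A$ be the set of points in it. Then $\|o\|_2\le2$ and $|A|\ge(8k)^2$.

Let $e$ be a unit vector. Any $z\in A$ with $\langle z-o,e\rangle>I^{-1/2}$ satisfies

$$\|z-o-I^{-1/2}e\|_2^2<\rho_j^2-1/I\le\rho_{j+1}^2.$$

By minimality of $\rho_{j+1}$, there are fewer than $|A|/(8k)$ such points.

At most one point of $A$ is at distance less than $\delta/2$ from $o$. Discard it and choose points greedily. Applying the above to $e=\pm(z-o)/\|z-o\|_2$, each chosen $z$ rules out itself and fewer than $|A|/(4k)$ others. So at least $2k$ choices are possible. ∎

*Proof of the upper bounds in Theorem 3.2.* We use only two properties:

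- $X$ is $(C_\delta\log n,\delta/2)$-readable.
- At most $\sqrt n$ inputs lie at distance less than $\delta\sqrt d$ from any given input.

In case (a), these follow from Lemma B.1 and separation. For the cube they hold with $\delta=1/2$, because a Hamming ball of radius $d/16$ has at most $2^{d/2}$ points.

We apply Proposition C.1 with $\varepsilon=1/100$, its constant $c$, and

$$k=\lceil(\log n)^{2/c}\rceil,\qquad M=n^{3/4},\qquad P=\lceil12/c\rceil,\qquad\sigma^2=\tfrac19(\delta^2/40)^P.$$

The features are the $J=(2d)^P$ entries of $\psi(x)=(x,\mathbf 1_d)^{\otimes P}$. Hypothesis (H1) and the conditions on the parameters hold for $n\ge n_0(\delta)$. Hypothesis (H2) holds with $D_0=2$ and an absolute constant $\Lambda$, by Lemma A.1(2) and the identity

$$z_1\cdots z_P=\frac1{2^PP!}\sum_{\eta\in\{\pm1\}^P}\eta_1\cdots\eta_P\Big(\sum_l\eta_lz_l\Big)^P.$$

Suppose that (H3) fails for some $\nu$ and $V$. By Markov's inequality, at least $M/2$ inputs satisfy $\operatorname{dist}(\psi(x),V)^2\le2\sigma^2J$. Among them, we can greedily choose at least $n^{1/4}/2$ at pairwise distances at least $\delta\sqrt d$. Apply Lemma E.1 to the corresponding points $z=x/\sqrt d$. For large $n$, we have $I\ge\sqrt{\log n}$.

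The Gram matrix of the $2k$ tensors $(z-o)^{\otimes P}$ has diagonal entries at least $(\delta^2/4)^P$. Its off-diagonal absolute row sums are at most $2kI^{-P/2}=o(1)$. Its eigenvalues are therefore at least $\frac12(\delta^2/4)^P$. By Eckart–Young, for any subspace of dimension at most $k$, one of these tensors is at squared distance at least $\frac14(\delta^2/4)^P$ from it.

On the other hand, the linear map $B(a,b)=\sqrt2\,(a-\langle b,\mathbf 1_d\rangle o/\sqrt d)$ has norm at most $\sqrt{10}$, and $B^{\otimes P}\psi(x)/\sqrt J=(z-o)^{\otimes P}$. So all the tensors are within squared distance $2\sigma^210^P=\frac29(\delta^2/4)^P$ of $B^{\otimes P}V$. This contradiction proves (H3).

Since $\log k\ge\log\log n$ and $k^{3\varepsilon}\sqrt M=n^{3/8+o(1)}$, Proposition C.1 gives both upper bounds. ∎

*Proof of the lower bounds in Theorem 3.2(b).* The bound on $N_4$ follows from (1) with $D=4$ and $K=1$.

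For $N_2$, let $\Delta f(x)=\frac1d\sum_j(f(x)-f(x^{(j)}))$, where $x^{(j)}$ is $x$ with bit $j$ flipped. For $\|w\|_1\le1$, put $f_w(x)=\langle w,(x,1)\rangle_+$. Then

$$\|\Delta f_w\|_\infty\le2/d,\qquad\|\Delta f_w-\Delta f_{w'}\|_\infty\le2\|w-w'\|_1.$$

For uniform random signs $y$ on the $n=2^d$ vertices, Dudley's entropy bound gives

$$\mathbb E\sup_w|\langle y,\Delta f_w\rangle|\le C\sqrt n\int_0^{2/d}\sqrt{(d+1)\log(6/v)}\,dv\le C\sqrt{n\log d/d}.$$

Since $\Delta$ annihilates constants, $\langle y,\Delta y\rangle\le N_2(y)\sup_w|\langle y,\Delta f_w\rangle|$. The left-hand side has expectation $n$. Hence $\max_yN_2(y)\ge C^{-1}\sqrt{dn/\log d}$. ∎

## F Details for Section 4

*Proof of Theorem 4.1.* Let $\rho=\min\big(1,\ r/((2+\varepsilon/2)r_n)\big)$. Draw an auxiliary sample of size $dn$ from the task, independently of the training sample. After decreasing $c$, (9) holds on the union of the two samples with probability at least $1-e^{-\sqrt d}$.

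On this event, choose a depth-4 ReLU network $\hat\theta$ that equals $\rho y_i$ on the training inputs and $0$ on the auxiliary inputs. The target vector has Euclidean norm $\rho\sqrt n$, so we can ensure

$$\|\Phi(\hat\theta)\|_1\le(2+\varepsilon/2)\rho r_n\le r.$$

Off this event, take the zero network. The choice can be made measurably: by Carathéodory's theorem one finite architecture suffices, and the constraints are semialgebraic.

Condition on the training sample, and view $\hat\theta$ as an estimator built from the auxiliary sample. For the loss $|R_\theta(x)|$, its empirical loss on that sample is zero. So (2) gives, for a fresh input $x$,

$$\mathbb E|R_{\hat\theta}(x)|\le\frac{12\rho r_n\Gamma}{\sqrt{dn}}\le\frac{9\rho}{\sigma\sqrt d}.$$

The margin loss is at least $1-|R_{\hat\theta}(x)|$. The training loss is $1-\rho$ on the good event and $1$ otherwise. Hence

$$\mathbb E\big[\mathcal L(\hat\theta)-\widehat{\mathcal L}(\hat\theta)\big]\ge\rho\Big(1-e^{-\sqrt d}-\frac9{\sigma\sqrt d}\Big)\ge(1-\varepsilon)\min\Big(1,\frac r{2r_n}\Big).$$

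Some realization of the auxiliary sample does at least as well as the average. Fixing it makes $\hat\theta$ a function of the training sample alone. ∎

*Proof of Theorem 4.2.* On the event of Corollary 3.1(a), some network of $\mathcal G(D,K)$ has zero training loss and path-norm at most $(2+\varepsilon)r_n$. Comparing objective values gives $\|\Phi(\hat\theta)\|_1\le(2+\varepsilon)r_n$ for every $\alpha>0$. Then

$$4\|\Phi(\hat\theta)\|_1\Gamma/\sqrt n\le4\sqrt2\,(1+\varepsilon/2)^2/\sigma\le6/\sigma,$$

which proves (a).

Part (b) is immediate if $r(\eta)=\infty$. Otherwise, its hypothesis gives

$$(2+\varepsilon)^2r_n^2\le(1+\varepsilon/2)^2(1-2\varepsilon)\,r(\eta)^2<r(\eta)^2.$$

By the definition of $r(\eta)$, it follows that $\mathcal L(\hat\theta)>\eta$. ∎

## G Related works

**Memorization with small weights.** The closest result is that of Bubeck et al. (2020). For polynomially many nearly orthogonal unit vectors, they approximately fit bounded labels with one hidden layer and total Euclidean weight $\tilde O(\sqrt n)$. After rescaling binary inputs, this gives path-norm $\tilde O(\sqrt n)$. The hidden power of $\log n$ grows with $\log n/\log d$. They also obtain a nearly optimal number of neurons, which we do not attempt. Neyshabur et al. (2015) shatter the cube with path-norm $O(d2^d)$, and an expansion in parities reduces this to $2^{d/2}\mathrm{poly}(d)$. Theorem 3.2 identifies the correct order.

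**Other measures of capacity.** Vardi et al. (2021) and Yang & Yang (2026) study memorization of separated data in terms of parameters, width and depth. Nakhleh & Nowak (2026) study deep path-norm balls as function spaces. In several variables, their entropy lower bounds are inherited from shallow networks and leave a gap in the exponent.

**Uniform convergence.** Nagarajan & Kolter (2019) give settings where an algorithm generalizes while uniform convergence bounds stay vacuous. Theorem 4.2 limits this phenomenon for path-norm regularization with the margin loss. In regime (R), any test loss that regularization reaches can be certified by (2), up to an additive $\zeta$, for empirical risk minimization with $O(\sigma^{-2}\zeta^{-2})$ times more data.
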